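# SCHEDULING MULTI-ITEM DISTRIBUTION SYSTEMS WHEN LEAD TIMES DEPEND ON THE COMPOSITION OF A SHIPMENT

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION.

We study the scheduling of shipments in a multi-item distribution system with constant demand rates. Roundy [1990] computes, for such a system, a power-of-two policy within 2% of the best nested policy. He notes that lead times do no harm, provided that they depend on neither the composition nor the size of a shipment. We ask what can be guaranteed without this proviso.

We give each of Roundy's families a handling time as well as an order cost, allow a choice of truck types, and charge for inventory in transit. Lead times may depend on composition everywhere. They may also depend on size, on shipments into locations that supply no others. Holding cost rates may not decrease downstream.

Let $H$ be the number of echelons, and let

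$$\gamma_1=\sqrt2,\qquad \gamma_H=\tfrac12\left(1+\sqrt{8H-7}\right)\quad\text{for } H\ge2 .$$

We prove three results.

* A policy whose cost is within a factor $\gamma_H+\epsilon$ of the optimum over all policies, nested or not, can be computed in polynomial time (Theorem 6).
* For every fixed $H$ it is NP-hard to approximate the optimal cost within $\sqrt{2H}-\epsilon$, when the number of truck types is part of the input (Theorem 7).
* Power-of-two policies have no constant guarantee, even with one location and one truck type (Theorem 8).

Thus the approximation threshold is exactly $\sqrt2$ for one location, and exactly $2$ for one warehouse with many retailers. For $H\ge3$ our two bounds differ by less than 7%.

### Problem Description.

The locations form an arborescence whose root is supplied from outside. Every other location $\ell$ is supplied by its predecessor $\varphi(\ell)$. The longest path contains $H$ locations. There are $M$ items. From time zero onward each item is demanded at a constant rate at each location, and no shortages are allowed. The *echelon demand rate* $d_{J\ell}$ is the total demand rate for item $J$ at $\ell$ and below it. At $\ell$ we consider only items with $d_{J\ell}>0$.

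As in [Roundy 1990], certain sets of items are called *families*. Any two families are disjoint, or one contains the other. Each single item is a family, and so is the set of all items.

Each location has its own list of *truck types*. A shipment into $\ell$ consists of a type $k$ and a load $Q=(Q_J)\ge0$. Let

$$K_k(Q)=\sum_F K_{kF},\qquad \sigma_k(Q)=\sum_F\sigma_{kF},$$

where both sums run over the families containing an item with $Q_J>0$. The order cost of the shipment is $K_k(Q)$, and its lead time is

$$\sigma_k(Q)+p_k\cdot Q .$$

We call $\sigma_{kF}$ a *handling time* and $p_{kJ}$ a *loading time*. The whole load departs together and arrives together. Several shipments may travel or arrive simultaneously.

For example, a truck carrying any chilled product must first be cooled, and a truck carrying batteries must be inspected. Everything else on board is delayed too. Combining items therefore saves order costs but lengthens lead times.

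A unit of $J$ costs $h_{J\ell}>0$ per unit time in stock at $\ell$, and $v_{J\ell}$ per unit time in transit to $\ell$. All data are non-negative rationals. The following assumptions hold throughout.

* **(A1)** $h_{J\varphi(\ell)}\le v_{J\ell}$ and $h_{J\varphi(\ell)}\le h_{J\ell}$.
* **(A2)** For every truck type, the family of all items has a positive order cost.
* **(A3)** Loading times are zero at locations that have successors.

A policy starts with an empty system at some time, possibly negative, and makes finitely many shipments in each bounded interval. Its cost is the upper limit, as $\tau\to\infty$, of the cost incurred by time $\tau$ divided by $\tau$. The infimum over all policies is $\mathrm{OPT}$.

### Review of the Literature.

Without lead times, power-of-two policies are within about 2% of optimal in general networks, with family order costs [Roundy 1986] and with submodular order costs [Federgruen, Queyranne, and Zheng 1992]. For the classical joint replenishment problem, Segev [2025] gives an approximation scheme with respect to all policies.

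The closest work on lead times is that of Bramel, Goyal, and Zipkin [2000]. They consider networks in which parallel paths have unequal lead times, and obtain a guarantee that depends on the shape of the network. Their lead times are constants that the policy cannot affect. Lead times that respond to consolidation or to lot size appear in [Burns et al. 1985] and [Karmarkar 1987]. We know of no earlier worst-case guarantee for the model above.

Several of our tools are borrowed. Adelman [2003] optimizes over the frequencies of shipments. The factor two in waiting time caused by independent dispatching appears in [Bar-Noy et al. 2002]. Our loading rule is the weighted sampling rule of Efraimidis and Spirakis [2006], and Section 3 uses the tree knapsack recursion of Johnson and Niemi [1983].

The hardness proof starts from the covering gadget of Feige [1998], which Feige, Lovász, and Tetali [2004] applied to waiting times. That gadget alone does not give $\sqrt{2H}$, because a policy can send trucks through all echelons in simultaneous bursts. We make bursts useless by having items on many time scales share the same trucks.

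### Modelling the Problem.

A *service* at $\ell$ consists of a truck type $k$, a planned load $Q\neq0$, and a frequency $f>0$. Define

$$c_k(Q)=K_k(Q)+\bigl[\sigma_k(Q)+2p_k\cdot Q\bigr]\sum_J v_{J\ell}Q_J+\sum_J\frac{h_{J\ell}Q_J^2}{d_{J\ell}} .$$

This is the cost of shipping $Q$ and consuming it at the echelon demand rates, with both quadratic terms doubled. At each location we choose finitely many services so as to solve

$$(D_\ell)\qquad\min:\ \sum_i f_i\,c_{k_i}(Q^i)\qquad\text{such that:}\ \sum_i f_iQ^i_J=d_{J\ell}\ \text{ for all }J .$$

Let $z_\ell$ be the infimum. Section 2 shows that

$$\mathrm{OPT}\le\sum_\ell z_\ell\le\gamma_H\,\mathrm{OPT}. \tag{1}$$

Section 3 gives the algorithm, Section 4 states the lower bounds, and Section 5 lists what remains open.

## 2. STRUCTURAL RESULTS.

### Periodic Schedules.

Issuing stock first-in, first-out gives each consumed unit an *itinerary*, the sequence of shipments that carried it. A *periodic schedule* meets demand at all real times, ships only units that are consumed, and repeats all shipments and itineraries with some period.

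We will use one consequence of (A1) twice. If units are removed from a shipment, its lead time may shrink. We then keep its arrival time and let it depart later. The remaining units wait upstream instead of in transit, so no unit costs more than before.

**LEMMA 1.** If $\mathrm{OPT}<C$ then some periodic schedule has average cost less than $C$.

**PROOF.** Choose a policy and a time $\tau>0$ by which it has spent less than $C\tau$. Keep only the units consumed in $[0,\tau)$. All of their costs are incurred by time $\tau$. Now superpose the translates of this finite schedule by all multiples of $\tau$. $\square$

### Timetable Policies.

Suppose that a feasible solution of $(D_\ell)$ is given for every $\ell$. We say that the solutions are *generic* if the frequencies of all services at all locations are linearly independent over the rationals.

Genericity costs at most a factor $1+\epsilon$. If there are $n$ services in all, multiply $f_i$ by a number in $[1,1+\epsilon]$ that makes it a rational multiple of $2^{i/n}$, and divide $Q^i$ by the same number. Independence follows from the irreducibility of $x^n-2$.

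The *share* of service $i$ in item $J$ is $x_{iJ}=f_iQ^i_J/d_{J\ell}$. At each location the shares in an item sum to one. Let $\theta_i(t)$ be the fractional part of $f_it$. The *timetable policy* is defined by three rules.

1. Trucks of service $i$ arrive at the integer multiples of $1/f_i$.
2. A unit of $J$ that is *needed* at $\ell$ at time $t$ is given to the service at $\ell$ that maximizes
$$\bigl(1-\theta_i(t)\bigr)^{1/x_{iJ}}$$
among those with $x_{iJ}>0$, with ties broken by index. It travels on the last truck of that service to arrive by time $t$.
3. A unit is needed at its final location when it is consumed. It is needed at $\varphi(\ell)$ at the nominal departure time of the truck that takes it to $\ell$.

The *nominal lead time* of a truck of service $i$ with actual load $\hat Q$ is $\sigma_{k_i}(Q^i)+p_{k_i}\cdot\hat Q$. If its true lead time is shorter it departs later, as described above. Empty trucks are cancelled.

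The rules determine all loads, from the leaves upward. We apply them to demand at all real times, and then delete the units consumed before time zero.

**LEMMA 2.** Let the numbers $x_i>0$ sum to one, and let the $\theta_i$ be independent and uniform on $[0,1)$. Let $E_i$ be the event that $i$ maximizes $(1-\theta_i)^{1/x_i}$. Then
$$\Pr(E_i)=x_i\qquad\text{and}\qquad \mathbb E[\theta_i\,1(E_i)]=\frac{x_i^2}{1+x_i}\le x_i^2 .$$

**PROOF.** We have $\Pr[(1-\theta_j)^{1/x_j}\le y]=y^{x_j}$. Given $1-\theta_i=u$, the event $E_i$ therefore has probability $u^{(1-x_i)/x_i}$. Integrate this over $[0,1]$, first against $1$ and then against $1-u$. $\square$

**THEOREM 3.** If generic solutions of the problems $(D_\ell)$ have total cost $Z$, then the timetable policy is feasible and costs at most $Z$.

**PROOF.** Every unit reaches every location by the time it is needed there, so the policy is feasible. A truck of service $i$ into a leaf carries at most $d_{J\ell}/f_i$ of item $J$. By (A3), all lead times are therefore bounded, and so is the time that a unit spends in the system. Hence we may average costs over consumption times. We charge nominal lead times, which can only overstate the cost.

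Fix an item $J$ and a location where it is demanded. Measured relative to $t$, the nominal itinerary of the unit consumed there at time $t$ is a function of the point $\Theta(t)=(\theta_i(t))$ of a torus. Weyl's theorem [Weyl 1916] states that, for linearly independent frequencies, the time average of a bounded, almost everywhere continuous function of $\Theta(t)$ equals its mean over the torus.

So let $\Theta$ be uniform, and let $\ell$ be on the route. The unit is needed at $\ell$ some time $\Delta$ before it is consumed, and $\Delta$ depends only on coordinates of locations strictly below $\ell$. The phases used by Rule 2 at $\ell$ are $\theta_i-f_i\Delta$ modulo one. They are independent and uniform, even after conditioning on the coordinates below $\ell$.

The continuity hypothesis holds. The choice in Rule 2 is locally constant unless a phase is zero or there is a tie, and these events have probability zero. A load into a leaf is a time integral of such choices, so it is almost everywhere continuous by Fubini's theorem and dominated convergence. Induction up the route covers the whole itinerary.

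By Lemma 2, a fraction $x_{iJ}$ of the units travel on service $i$. Each of them waits at $\ell$ for its phase divided by $f_i$. Summing over demand locations, the average stock of $J$ at $\ell$ that was brought by service $i$ is at most

$$d_{J\ell}\,x_{iJ}^2/f_i=f_i(Q^i_J)^2/d_{J\ell}. \tag{2}$$

This gives the last term of $f_ic_{k_i}(Q^i)$. The order cost of the service is at most $f_iK_{k_i}(Q^i)$. The transit cost due to its handling times is $\sigma_{k_i}(Q^i)\sum_Jv_{J\ell}f_iQ^i_J$.

It remains to bound the cost of loading times, so let $\ell$ be a leaf. An actual load $\hat Q_J$ is consumed at rate at most $d_{J\ell}$, so its units spend a total time of at least $\hat Q_J^2/(2d_{J\ell})$ in stock. By (2), the sum of $\hat Q_J^2$ over the trucks of service $i$ is at most $2f_i(Q^i_J)^2$ per unit time. By the Cauchy–Schwarz inequality, the sum of $\hat Q_J\hat Q_{J'}$ is at most $2f_iQ^i_JQ^i_{J'}$ per unit time. Multiplying by $p_{k_iJ}v_{J'\ell}$ and summing over $J$ and $J'$ gives the remaining term. $\square$

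### Comparison with an Optimal Policy.

**THEOREM 4.** $\sum_\ell z_\ell\le\gamma_H\,\mathrm{OPT}$.

**PROOF.** Take a periodic schedule with period $\tau$. Write its average cost as $O+X+Y+S$. Here $O$ is the order cost, $X$ and $Y$ are the transit costs due to handling and loading times, and $S$ is the cost of stock.

Let $s=\gamma_H$. For each shipment in one period, with load $Q$, create a service of the same type with load $Q/s$ and frequency $s/\tau$. These services are feasible for the problems $(D_\ell)$. Their total cost is

$$sO+X+\frac2s(Y+G),\qquad\text{where}\quad G=\frac1\tau\sum_{\text{shipments}}\ \sum_J\frac{h_{J\ell}Q_J^2}{2d_{J\ell}} .$$

The $Q_J$ units of a shipment into $\ell$ are consumed after it arrives, at rate at most $d_{J\ell}$. Their total time from arrival at $\ell$ to consumption is thus at least $Q_J^2/(2d_{J\ell})$. Hence $G$ is at most the cost that results when each location $\ell$ charges each unit at rate $h_{J\ell}$ from its arrival at $\ell$ until its consumption.

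A unit in stock is then charged by at most $H$ locations, and a unit in transit by at most $H-1$. By (A1), no single charge exceeds the rate that the unit actually pays. Therefore $G\le HS+(H-1)(X+Y)$, and

$$\sum_\ell z_\ell\le sO+\Bigl(1+\frac{2(H-1)}s\Bigr)X+\frac{2H}s(Y+S).$$

Every coefficient is at most $s$. This is immediate for $H=1$. For $H\ge2$ it follows from $s^2=s+2(H-1)$ and $s\ge2$. Lemma 1 completes the proof. $\square$

Theorems 3 and 4 prove (1).

## 3. THE ALGORITHM.

Problem $(D_\ell)$ has a variable for every possible load. We use the family structure to represent loads by paths in small networks. Fix a location, omit it from the notation, and let $0<\epsilon\le1/4$ be rational.

### The Networks.

Let $\kappa>0$ be the least order cost of the family of all items, over all types. Let $C=c_k(d)$ for some type $k$. This is the cost of a single service with frequency one, so $z\le C$. Let $\mathcal Q_J$ consist of the numbers $(\epsilon\kappa d_J/C)(1+\epsilon)^n$, $n\ge0$, that do not exceed $C/(\epsilon h_J)$.

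Number the families $F(1),\dots,F(I)$ in depth-first order, so that the proper subfamilies of $F(i)$ are $F(i+1),\dots,F(i^+-1)$ for some index $i^+$. For each type $k$, the families have the following *options*.

* A family $F$ with several items has one option, whose *time* is $\sigma_{kF}$.
* A family $F=\{J\}$ has one option for each $q\in\mathcal Q_J$. It delivers $q$ units of $J$, and its time is $\sigma_{kF}+2p_{kJ}q$.

Let $\beta_0$ be the least positive time of an option, if there is one. The *budgets* are zero and the numbers $\beta_0(1+\epsilon)^n$, up to the first that exceeds $I$ times the largest time. For a budget $\beta>0$, an option with time $t$ has *size* $\lfloor tI/(\epsilon\beta)\rfloor$. For $\beta=0$ we keep only the options with time zero, and give them size zero.

The network $\mathcal G(k,\beta)$ has nodes $(i,b)$ for integers $1\le i\le I+1$ and $0\le b\le I/\epsilon$. Its source is $(1,0)$, and its sinks are the nodes $(I+1,b)$. Two kinds of arcs leave $(i,b)$ when $i\le I$.

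* An arc of cost zero skips $F(i)$ and leads to $(i^+,b)$.
* For each option of $F(i)$, an arc leads to $(i+1,b+\text{size})$ if that node exists. It costs $K_{kF(i)}$. If it delivers $q$ units of $J$, it costs a further $(1+\epsilon)\beta v_Jq+h_Jq^2/d_J$.

**Algorithm 1.**

1. At each location, build the networks $\mathcal G(k,\beta)$ for all types and budgets.
2. By linear programming, find source-to-sink flows of least total cost that together deliver at least $d_J$ of every item $J$.
3. Decompose the flows into paths. Make each path that delivers something into a service, with its flow as the frequency.
4. Scale down the loads of any item that is over-supplied.
5. Make the solutions generic. Return the services and their total cost $Z$.

**LEMMA 5.** Steps 1 to 4 produce a feasible solution of $(D_\ell)$ with cost at most $z_\ell(1+\epsilon)^3/(1-2\epsilon)$.

**PROOF.** Suppose that a path in $\mathcal G(k,\beta)$ delivers $Q$. To reach an item it must take an option at every family containing that item. It takes at most $I$ options, of total size at most $I/\epsilon$, so their total time is at most $(1+\epsilon)\beta$. The path therefore costs at least $c_k(Q)$. Since $c_k$ is non-decreasing, the solution produced costs no more than the flows.

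Conversely, take any solution of $(D_\ell)$ with cost at most $C$. Its frequencies sum to at most $C/\kappa$, so the entries $Q^i_J<\epsilon\kappa d_J/C$ supply at most $\epsilon d_J$. Also $\sum_if_i(Q^i_J)^2\le Cd_J/h_J$, so the entries above $C/(\epsilon h_J)$ supply at most $\epsilon d_J$. Set both kinds to zero and round the other entries down to $\mathcal Q_J$. Multiplying all frequencies by $(1+\epsilon)/(1-2\epsilon)$ restores the supply.

For a rounded load $Q$ of type $k$, let $\beta$ be the least budget that is at least $t=\sigma_k(Q)+2p_k\cdot Q$. Then $\beta\le(1+\epsilon)t$. Taking options at exactly the families present in $Q$ gives a path in $\mathcal G(k,\beta)$ with cost at most $(1+\epsilon)^2c_k(Q)$. These paths form a feasible solution of the linear program. $\square$

### Running Time and Guarantee.

**THEOREM 6.** Under (A1)–(A3), a timetable policy and a number $Z$ with
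$$\text{cost of the policy}\ \le\ Z\ \le\ (\gamma_H+\epsilon)\,\mathrm{OPT}$$
can be computed deterministically, in time polynomial in the input length and $1/\epsilon$. The numbers of locations, items and truck types, and the depth of the families, are unrestricted.

**PROOF.** The sets $\mathcal Q_J$ and the positive budgets are geometric sequences with ratio $1+\epsilon$, between bounds of polynomial encoding length. The linear programs thus have polynomial size. The networks are acyclic, so the flows decompose into at most one path per arc. By Lemma 5 and Theorem 4,
$$Z\le\frac{(1+\epsilon)^4}{1-2\epsilon}\,\gamma_H\,\mathrm{OPT}.$$
Theorem 3 bounds the cost of the policy by $Z$. It suffices to run the algorithm with a small constant multiple of $\epsilon/H$ in place of $\epsilon$. $\square$

## 4. LOWER BOUNDS.

**THEOREM 7.** For every fixed $H\ge1$ and $\epsilon>0$, it is NP-hard to distinguish $H$-echelon instances with $\mathrm{OPT}\le1$ from those with $\mathrm{OPT}\ge\sqrt{2H}-\epsilon$. The number of truck types is part of the input. The result holds for serial systems with no loading times, in which all shipments have the same order cost and all rates $h$ and $v$ equal one.

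Appendix A contains the proof. The bound matches Theorem 6 for $H=1$ and $H=2$. For larger $H$ we have $2H/\gamma_H^2=1-1/\gamma_H+2/\gamma_H^2\ge7/8$, so $\gamma_H<1.07\sqrt{2H}$.

In a *power-of-two policy* for one location, $d_JT_J$ units of item $J$ arrive at each non-negative multiple of $T_J$. Each $T_J$ is a common base period times an integer power of two. We allow the items due at any time to be partitioned among trucks in any way.

**THEOREM 8.** For each $L\ge1$ there is an instance with one location, one truck type, no loading times and $M=2^L-1$ items, in which every power-of-two policy costs at least $\frac1{12}\sqrt L\cdot\mathrm{OPT}$.

Appendix B contains the proof. The handling times in these instances range over many orders of magnitude.

## 5. DIRECTIONS FOR FURTHER WORK.

We have not closed the gap between $\sqrt{2H}$ and $\gamma_H$ for $H\ge3$. It comes entirely from the coefficient of $X$ in Theorem 4, which allows for schedules that use slow trucks as storage.

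Theorem 7 uses many truck types, and a better ratio may be attainable with only one. We have also not treated loading times at locations with successors. Withdrawals there occur in batches, and our bound on squared loads no longer applies.

Theorems 3 and 4 require only that $K_k$ and $\sigma_k$ be non-decreasing functions of the set of items shipped. The guarantee therefore extends to any such functions for which $(D_\ell)$ can be solved efficiently.

## APPENDIX A: PROOF OF THEOREM 7.

An instance of Label Cover consists of a bipartite graph $(U,W,E)$, regular on each side, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labelling $a$ satisfies $e=(u,w)$ if $\pi_e(a(w))=a(u)$. We use the following theorem [Arora et al. 1998, Raz 1998]; see [Feige 1998] for regularity.

> For every $\eta>0$ there is an alphabet for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\eta$ can be satisfied.

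### The Constants.

Let $1/\delta$ be a large integer, and let $S=2H\sqrt{2H}$. Choose the following in order.

* An integer $n_0$ with $e^{-\delta^2n_0}\le\delta^2$. Put $n=Hn_0$.
* A number $\zeta>0$ such that $\bigl(\sqrt b+(2n\zeta\sqrt b)^{1/2}\bigr)^2\le b+\delta$ for all $0\le b\le S/\delta$.
* An integer $L\ge H\sqrt S/(\zeta\delta)$. Put $T_m=n^m/\delta$ for $1\le m\le L$.
* $P=T_L$, $\ \Lambda=n^{L+1}$, $\ B=S\Lambda/\delta$, and $\eta=\delta/(HPB)^2$.

All of these depend only on $H$ and $\delta$. Each $T_m$ divides $P$.

### The Instance.

Locations $1,\dots,H$ are in series, and all demand occurs at location $H$. All rates $h$ and $v$ equal one. The families are the single items and the set of all items. Every shipment costs $1/(2H|W|)$.

A *position* is a pair $(j,q)$, where $j$ is a location and $q\in\mathbb Z_P$. A *star* $r$ consists of a vertex $u\in U$ and, for each position, an edge $r(j,q)$ at $u$. In a uniformly random star these edges are independent given $u$, and the other end of each is uniform on $W$.

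The items are the triples $(m,r,y)$, where $1\le m\le L$ is a *level*, $r$ is a star, and $y$ maps $\Sigma$ to $\mathbb Z_{T_m}$. The items of level $m$ share a total demand rate of $1/(LT_m)$ equally.

The truck types at location $j$ are the triples $(q,w,a)\in\mathbb Z_P\times W\times\Sigma$. Such a type is *relevant* to $r$ if the edge $e=r(j,q)$ ends at $w$. Its *projected label* is then $\pi_e(a)$. It *suits* the item $(m,r,y)$ if it is relevant to $r$ and

$$y(\pi_e(a))\equiv q\pmod{T_m}.$$

An item has handling time zero on types that suit it, and $\Lambda$ on the others. There are no other handling times. The instance has polynomial size.

### The Satisfiable Case.

Let $a$ satisfy every edge. At each integer time $t$, send into each location one truck of type $(t\bmod P,\,w,\,a(w))$ for every $w\in W$. The order cost is at most $1/2$.

Consider an item $(m,r,y)$ whose star has centre $u$. Whenever $t\equiv y(a(u))\pmod{T_m}$, every location has a truck that suits it. At those times we pass $T_m$ time units of supply through all $H$ locations instantly. The holding cost is $\sum_m(T_m/2)/(LT_m)=1/2$. Hence $\mathrm{OPT}\le1$.

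### The Unsatisfiable Case.

Suppose that at most a fraction $\eta$ of the edges can be satisfied. By Lemma 1 it suffices to consider a periodic schedule with cost less than $\sqrt{2H}$.

Choose a time $t$ uniformly from one period. Independently choose a level $m$, a star $r$, and then a map $y$, each uniformly. Let $\Delta$ be the time spent in the system by the unit of $(m,r,y)$ consumed at $t$.

Let $A_j(t,s)$ be the number of trucks relevant to $r$ that arrive at $j$ during $(t-s,t]$, divided by $s$. Put $b_j=A_j(t,n^{m+1})$. Each truck is relevant with probability $1/|W|$, so the cost of the schedule is

$$\mathbb E\Bigl[\frac1{2H}\sum_jb_j+\frac\Delta{T_m}\Bigr]. \tag{3}$$

For the same reason, $\mathbb E\sum_jA_j(t,s)\le S$ for every $s$.

Divide $(t-n^{m+1},t]$ into the *cells* $(t-(g+1)n^m,\ t-gn^m]$, for $0\le g<n$. Call $(t,m,r)$ *good* if it has the following two properties.

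*Evenness:* For each $j$, at most $(b_j+\delta)n^m$ relevant trucks arrive at $j$ in each cell.

*Separation:* Relevant trucks that arrive in $(t-\Lambda,t]$ and have different positions have different projected labels.

**LEMMA 9.** The triple $(t,m,r)$ is good with probability at least $1-4\delta$.

**PROOF.** We prove *Evenness* by a standard energy-increment argument over the levels. Put $a_{jg}=A_j(t-gn^m,n^m)$. These $n$ numbers have mean $b_j$, so

$$\Gamma_j\equiv\sqrt{b_j}-\frac1n\sum_g\sqrt{a_{jg}}\ \ge0 .$$

Let $\Phi_{jm}$ be the mean of $\sqrt{A_j(t,n^m)}$ over $t$ and $r$. It lies in $[0,\sqrt S]$. By periodicity, the mean of $\Gamma_j$ at level $m$ is $\Phi_{j,m+1}-\Phi_{jm}$. These differences telescope, so $\mathbb E\,\Gamma_j\le\sqrt S/L$.

By Markov's inequality, with probability at least $1-2\delta$ we have $\Gamma_j\le\zeta$ and $b_j\le S/\delta$ for all $j$. Since
$$\sum_g\bigl(\sqrt{a_{jg}}-\sqrt{b_j}\bigr)^2=2n\Gamma_j\sqrt{b_j},$$
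the choice of $\zeta$ then gives $a_{jg}\le b_j+\delta$ for all $j$ and $g$.

We turn to *Separation*. Except with probability $\delta$, at most $B$ relevant trucks arrive in $(t-\Lambda,t]$. Fix $t$ and two different positions $(j,q)$ and $(j',q')$. Let $Z_w$ be the set of labels $a$ for which a truck of type $(q,w,a)$ arrives at $j$ in this interval. Define $Z'_w$ likewise for the second position. Replace any set with more than $B$ elements by the empty set.

Construct a random labelling as follows. Each $w$ takes a uniform label from $Z_w$. Each $u$ chooses a uniform edge $e'=(u,w')$ and a uniform $a'\in Z'_{w'}$, and takes the label $\pi_{e'}(a')$. When a set is empty the label is arbitrary.

Let $\rho$ be the probability that $\pi_e(Z_w)$ meets $\pi_{e'}(Z'_{w'})$, for independent edges $e=(u,w)$ and $e'=(u,w')$ at a uniform vertex $u$. The labelling satisfies an expected fraction of at least $\rho/B^2$ of the edges. Hence $\rho\le B^2\eta$.

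The edges $r(j,q)$ and $r(j',q')$ have exactly this distribution. If at most $B$ trucks are relevant, neither of their two sets was replaced. Summing over pairs of positions, *Separation* fails with probability at most $\delta+(HP)^2B^2\eta=2\delta$. $\square$

**LEMMA 10.** Let $(t,m,r)$ be good, and put $\alpha_j=(b_j+\delta)/(1-\delta)$. Then the mean of $\Delta/T_m$ over $y$ is at least $\sum_j(1/\alpha_j-2\delta)$.

**PROOF.** Put $g_{H+1}=0$, and proceed from $j=H$ down to $j=1$. Let $G_j$ be the number of consecutive cells, starting with cell $g_{j+1}$, in which no truck that suits the item arrives at $j$. Stop counting at $n_0$. Put $g_j=g_{j+1}+G_j$. Since $n=Hn_0$, only cells $0,\dots,n-1$ are examined.

We claim that $\Delta\ge g_1n^m$. This is clear if $\Delta\ge\Lambda$. Otherwise the unit used only trucks that suit it, with arrival times $t_1\le\dots\le t_H\le t$. Downward induction gives $t_j\le t-g_jn^m$, which proves the claim. Thus $\Delta/T_m\ge\delta\sum_jG_j$.

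A relevant truck suits the item with probability $1/T_m$, and this event depends on one coordinate of $y$. By *Separation*, two trucks that depend on the same coordinate have the same position, and so define the same event. In particular, the events at location $j$ are independent of $g_{j+1}$.

By *Evenness* and $T_m\ge1/\delta$, for $1\le g\le n_0$ we have

$$\Pr(G_j\ge g)\ge(1-1/T_m)^{g(b_j+\delta)\delta T_m}\ge e^{-g\delta\alpha_j}.$$

Since $\alpha_j\ge\delta$, it follows that

$$\delta\,\mathbb E\,G_j\ge\int_\delta^{\delta n_0}e^{-\alpha_js}\,ds\ge\frac1{\alpha_j}-\delta-\frac{e^{-\delta^2n_0}}\delta\ge\frac1{\alpha_j}-2\delta.\qquad\square$$

Now $b_j=(1-\delta)\alpha_j-\delta$, and $\alpha/(2H)+1/\alpha\ge\sqrt{2/H}$ for all $\alpha>0$. The expression inside (3) is never negative. By Lemmas 9 and 10, the schedule therefore costs at least

$$(1-4\delta)\bigl[(1-\delta)\sqrt{2H}-3H\delta\bigr].$$

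For small $\delta$ this exceeds $\sqrt{2H}-\epsilon$, which proves Theorem 7. $\square$

## APPENDIX B: PROOF OF THEOREM 8.

Let $n=2^{L-1}$. For each level $m=0,\dots,L-1$, divide $\{1,\dots,n\}$ into consecutive intervals of $2^m$ points. Each interval $J=[a_J,b_J]$ is an item, so $M=2^L-1$. Let $R=M^2+1$. Every shipment costs $1/n$. An item of level $m$ has

$$d_J=1,\qquad h_J=\frac{4^m}{nL},\qquad\sigma_{\{J\}}=R^{2a_J},\qquad v_J=R^{-2b_J-1}.$$

There are no other handling times.

*Claim 1: $\mathrm{OPT}\le3$.* For each point $x$, create a service with frequency one that carries $2^{-m}$ units of the level-$m$ item containing $x$, for every $m$. These services are feasible for $(D_\ell)$. Their order costs sum to one, and so do their stock terms. The service for $x$ has lead time at most $LR^{2x}$, so each unit on it pays at most $L/R$ in transit. The transit terms sum to at most $ML/R\le1$. The claim follows from (1).

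Now suppose that a power-of-two policy costs less than $C=\sqrt L/4$. Then $T_J\ge1/(nC)$ for all $J$.

*Claim 2: We may assume that no shipment contains two disjoint intervals.* If $J$ travels with an item $J'$ for which $a_{J'}>b_J$, then each unit of $J$ pays at least $R$ in transit. Alone it would pay at most $1/R$. Giving $J$ its own truck costs $1/n$, delays no other item, and saves at least $(R-1)T_J\ge1/n$. Repeating this proves the claim.

Let $N_m(f)$ be the number of level-$m$ items with $1/T_J=f$. All of them are due at the odd multiples of $1/f$, and by Claim 2 they need separate trucks. These times occur at rate $f/2$, and they are disjoint for the different frequencies of a power-of-two policy. The policy therefore costs at least

$$\frac1{2n}\sum_f\Bigl[f\max_mN_m(f)+\sum_mN_m(f)\frac{4^m}{Lf}\Bigr]. \tag{4}$$

Fix $f$ and put $r_m=f\sqrt L/2^m$. Let $w_m=1/(2r_m)$ if $r_m\ge1$, and $w_m=0$ otherwise. Then $\sum_mw_m\le1$, so the maximum in (4) is at least $\sum_mw_mN_m(f)$. Moreover,

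$$w_mf+\frac{4^m}{Lf}=\frac{2^m}{\sqrt L}\Bigl(w_mr_m+\frac1{r_m}\Bigr)\ge\frac{2^m}{2\sqrt L}.$$

Since $\sum_fN_m(f)=n/2^m$, expression (4) is at least $\sqrt L/4$. This is a contradiction, and Claim 1 completes the proof. $\square$
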